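\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yb}{\overline{y}}
\newcommand{\fb}{\overline{f}}
\newcommand{\Fb}{\overline{F}}

\title{A short proof of the gradient formula\\ for non-smooth variable projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection removes a block of variables from an optimization problem by minimizing over it. A theorem of van Leeuwen and Aravkin states that if the removed problem is strongly convex, the projected function is differentiable even in the presence of non-smooth terms, and its gradient is a partial gradient of the original objective. We prove this theorem with one chain of three inequalities. The proof compares function values only. It uses no subgradients, no derivatives in the removed variable, and no information about the solutions of neighbouring problems. Lipschitz continuity of the solution map, the usual first step, becomes a by-product. We also recover the convergence theorem for the inexact method, and show that the argument covers regularized separable least squares, where the original assumptions fail.
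\end{abstract}

\section{Introduction}
This paper concerns problems in two blocks of variables,
\begin{equation}\label{eq:problem}
\min_{x\in\R^p,\;y\in\R^q} f(x,y)+r_1(x)+r_2(y),
\end{equation}
with a smooth, possibly non-convex coupling $f$ and regularizers $r_1,r_2$ that may be non-smooth or take the value $+\infty$. When $F(x,y)=f(x,y)+r_2(y)$ is strongly convex in $y$, \emph{variable projection} (VP) works with
\[
\yb(x)=\argmin_y F(x,y),\qquad \fb(x)=\min_y F(x,y),
\]
and minimizes $\fb+r_1$. The main theorem of van Leeuwen and Aravkin \cite[Thm.~2.2]{vLA}, on which their algorithms rest, says that $\fb$ is differentiable with
\begin{equation}\label{eq:formula}
\nabla\fb(x)=\nabla_x f(x,\yb(x)).
\end{equation}
Our aim is a simpler proof of this theorem. Two examples show what such a proof has to handle.

\subsection{Motivating examples}

\subsubsection*{Sparse regularization}
For $F(x,y)=\frac12(x-y)^2+|y|$, one of the examples in \cite{vLA}, the map $\yb$ is soft thresholding and $\fb$ is the Huber function. Neither $F$ nor $\yb$ is differentiable everywhere, so \eqref{eq:formula} does not come from the chain rule.

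\subsubsection*{Separable least squares}
The original setting of VP \cite{GP} is $f(x,y)=\frac12\|A(x)y-b\|^2$ with $r_2=0$. There the motion of $\yb$ can be ignored because $\nabla_y f(x,\yb(x))=0$. This identity is lost once we add a constraint such as $y\ge0$.

\subsection{Approach}
Formulas like \eqref{eq:formula} go back to Danskin \cite{Danskin}, who treated compact feasible sets. For strongly convex inner problems the established proofs have two stages. The first shows that $\yb$ is Lipschitz continuous. The second expands $\fb(x')-\fb(x)$ and uses the first to control the terms containing $\yb(x')$. This is the plan of \cite{vLA}, where both stages use subgradients, and of Bo\c{t} and B\"ohm \cite[Lem.~4.1, Prop.~4.1]{BB}. Mairal \cite[Lem.~B.6, B.7]{Mairal} gave an earlier, elementary version, which already allows non-smoothness in $y$. Zhao \cite[Lem.~3.4]{Zhao} takes differentiability from a Danskin-type theorem on a bounded set.

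The shortest proof of the full statement that we know of runs as follows. Continuity of $\yb$ is obtained by adding the quadratic growth inequalities at $x$ and $x'$ and applying a mean value estimate. One then writes
\[
f(x',\yb(x'))-f(x,\yb(x'))\le\fb(x')-\fb(x)\le f(x',\yb(x))-f(x,\yb(x))
\]
and expands both ends. The left end needs a second mean value estimate, since its $y$-argument moves with $x'$.

We never introduce $\yb(x')$. Instead we freeze $\yb(x)$ and ask by how much an arbitrary competitor $y$, at distance $t$ from it, can beat it at $x'$. At $x$ the competitor is behind by at least $\frac{\mu}{2}t^2$, where $\mu$ is the modulus of strong convexity. When $x$ moves a distance $s$, it makes up at most $L_{xy}st$, where $L_{xy}$ is the Lipschitz constant of $\nabla_xf$ in $y$. Its lead is therefore $O(s^2)$, uniformly in $t$, and this proves \eqref{eq:formula}. The whole argument takes one growth inequality and one mean value estimate, which is less than the first stage above takes by itself.

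Two earlier arguments are close to this one. Bonnans and Shapiro \cite[Prop.~4.32]{BS} weigh quadratic growth against a Lipschitz perturbation in order to bound the displacement of solutions. We apply that comparison to values. The idea of deducing differentiability from a quadratic bound on the gap left by a frozen optimizer appears in recent work of Ha \cite[Lem.~B.2]{Ha}, for smooth inner problems that satisfy a Polyak--\L ojasiewicz inequality. That inequality bounds the gap by the squared norm of the gradient in $y$, so the result does not cover a non-smooth $r_2$. One could adapt it by means of an optimality condition at $x$, a subdifferential sum rule and a subgradient inequality at $x'$. Our proof needs none of these, because it differentiates in $x$ only, and in that variable $r_2$ is a constant.

\subsection{Contributions and outline}
The paper provides:
\begin{enumerate}
\item A one-stage proof of \eqref{eq:formula} under the assumptions of \cite{vLA}, with a sharp remainder bound;
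\item Short derivations of the accompanying Lipschitz and convergence results of \cite{vLA}, with the same constants;
\item Two cases outside those assumptions to which the argument still applies.
\end{enumerate}
Section~\ref{sec:theory} states the results and Section~\ref{sec:cases} contains the case studies. The entire proof of the main theorem is Appendix~\ref{app:main}.

\section{Derivative Formulas and Inexact VP}\label{sec:theory}
We state the results here and prove them in the appendices. Norms are Euclidean, and $r_2:\R^q\to\R\cup\{+\infty\}$ is proper and closed. The assumptions are those of \cite{vLA}.
\begin{description}
\item[A1] The partial gradients of $f$ exist, and for all $x,x',y,y'$,
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}
\item[A2] There is a $\mu>0$ such that every $F(x,\cdot)$ is $\mu$-strongly convex.
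\end{description}
As usual, A2 makes $\yb(x)$ well defined: a proper, closed, $\mu$-strongly convex function $\phi$ has a unique minimizer $\overline z$, and
\begin{equation}\label{eq:growth}
\phi(z)-\phi(\overline z)\ge\tfrac{\mu}{2}\|z-\overline z\|^2\qquad\text{for all }z;
\end{equation}
see \cite[Thm.~5.25]{Beck}.\footnote{Inequality \eqref{eq:growth} is immediate from the definition. For $0<\theta<1$ we have $0\le\phi(\overline z+\theta(z-\overline z))-\phi(\overline z)\le\theta(\phi(z)-\phi(\overline z))-\frac{\mu}{2}\theta(1-\theta)\|z-\overline z\|^2$. Divide by $\theta$ and let $\theta\to0$.}

\subsection{Derivative formulas}
The main theorem needs no preparatory lemma.

\begin{theorem}\label{thm:main}
Under A1 and A2, for all $x,x'$,
\begin{equation}\label{eq:gap}
-\frac{L_{xy}^2}{2\mu}\|x'-x\|^2\le\fb(x')-F(x',\yb(x))\le0.
\end{equation}
Consequently $\fb$ is Fr\'echet differentiable everywhere, and $\nabla\fb(x)=\nabla_xf(x,\yb(x))$.
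\end{theorem}

Choosing the particular competitor $y=\yb(x')$ in the proof gives Lemma~2.1 and Corollary~2.3 of \cite{vLA}. With this choice the computation reduces to the known one in \cite{Mairal,Zhao}.

\begin{corollary}\label{cor:lip}
Under A1 and A2, the map $\yb$ is Lipschitz continuous with constant $L_{yx}/\mu$, and $\nabla\fb$ is Lipschitz continuous with constant $\overline L=L_{xx}+L_{xy}L_{yx}/\mu$.
\end{corollary}

\begin{remark}
The constant in \eqref{eq:gap} is sharp. For $F(x,y)=\frac{\mu}{2}y^2-L_{xy}\,xy$ on $\R\times\R$, the lower bound is attained at all $x,x'$.
\end{remark}

\begin{remark}\label{rem:local}
Define $\fb$ as an infimum. To obtain $\nabla\fb(x)=\nabla_xf(x,\yb)$ at a given $x$, with $\yb\in\dom r_2$, the proof uses only that for every $y\in\dom r_2$:
\begin{enumerate}
\item[(i)] $F(x,y)-F(x,\yb)\ge\frac{\mu}{2}\|y-\yb\|^2$, at this one $x$;
\item[(ii)] $f(\cdot,y)$ is differentiable and $\|\nabla_xf(\cdot,y)-\nabla_xf(\cdot,\yb)\|\le L_{xy}\|y-\yb\|$, on a fixed ball around $x$.
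\end{enumerate}
The neighbouring inner problems need not be convex or have solutions.
\end{remark}

\subsection{Inexactness}
An approximate inner solve perturbs the gradient by an error $e_k$. For proper, closed, convex $r_1$ and $\prox_{\alpha r_1}(w)=\argmin_z\frac1{2\alpha}\|z-w\|^2+r_1(z)$, the outer iteration is
\begin{equation}\label{eq:iter}
x_{k+1}=\prox_{\alpha r_1}\bigl(x_k-\alpha(\nabla\fb(x_k)+e_k)\bigr).
\end{equation}
Let $L>0$ be any constant for which
\begin{equation}\label{eq:upper}
\fb(x')\le\fb(x)+\langle\nabla\fb(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\qquad\text{for all }x,x'.
\end{equation}
By the descent lemma \cite[Lem.~5.7]{Beck}, every function with an $L$-Lipschitz gradient satisfies this inequality. Thus $L$ may be the Lipschitz constant of $\nabla\fb$, and in that case the next statement is \cite[Thm.~2.5]{vLA}.

\begin{theorem}[Convergence with relative errors]\label{thm:inexact}
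Let $\Fb=\fb+r_1$ be bounded below and let $x_0\in\dom r_1$. If $\alpha=1/L$ and $\|e_k\|\le C\|x_{k+1}-x_k\|$ with $C<L/2$, then the iterates \eqref{eq:iter} satisfy, for every $n\ge1$,
\[
\min_{0\le k<n}\|x_{k+1}-x_k\|\le\sqrt{\frac{2}{L-2C}}\;\sqrt{\frac{\Fb(x_0)-\inf\Fb}{n}}.
\]
\end{theorem}

The proof is one more use of \eqref{eq:growth}. It is the standard majorization argument (see, e.g., \cite[Sec.~2]{Mairal}) with an error term added, and we claim no novelty for it.

One may also take any positive $L\ge L_{xx}$, so the step need not shrink with $\mu$. Indeed, $\fb(x')\le F(x',\yb(x))$, and the descent lemma for $F(\cdot,\yb(x))$ together with \eqref{eq:formula} gives \eqref{eq:upper}.

\section{Case studies}\label{sec:cases}

\subsection{Separable least squares}
Let $f(x,y)=\frac12\|A(x)y-b\|^2$. Unless $A(x)^TA(x)$ is independent of $x$, some difference $\nabla_yf(x,y)-\nabla_yf(x',y)$ is unbounded in $y$, and A1 fails. The proof of Theorem~\ref{thm:main} survives, because half of the quadratic growth absorbs the extra term.

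\begin{proposition}\label{prop:ls}
Let $r_2$ be proper, closed and convex, and let
\[
\fb(z)=\inf_y\;\tfrac12\|A(z)y-b\|^2+r_2(y).
\]
If $A$ is differentiable at $x$ and $A(x)$ has full column rank, then $\fb$ is differentiable at $x$, with
\[
\partial_i\fb(x)=\bigl\langle A(x)\yb(x)-b,\;\partial_iA(x)\,\yb(x)\bigr\rangle .
\]
\end{proposition}

The hypotheses on $A$ concern the single point $x$. The case of a $C^1$ map of full rank everywhere is treated through Moreau envelopes in \cite[Cor.~1]{ADvL}.

\subsection{A discrete inner problem}
Let $f(x,y)=\frac12(x-y)^2$, and let $r_2$ be the indicator function of $S=\{0\}\cup\{1/j:j=1,2,\dots\}$. The inner minimizer jumps at the midpoint of each gap of $S$, so it has no continuous selection on any neighbourhood of $0$. Every point $1/j$ is a local minimizer of every inner problem, so no inequality of Polyak--\L ojasiewicz type holds. Yet conditions (i) and (ii) of Remark~\ref{rem:local} hold at $x=\yb=0$ with $\mu=L_{xy}=1$. The proof applies unchanged and gives $\nabla\fb(0)=0$, in agreement with $\fb=\frac12\operatorname{dist}(\cdot,S)^2$. This confirms that it does not rely implicitly on either property.

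\section{Conclusions}
The gradient formula of non-smooth VP holds because keeping an outdated inner solution costs only a second-order amount. This can be seen by comparing that solution with an arbitrary competitor, without locating the new one. The regularizer enters only through quadratic growth at the base point, which explains why its lack of smoothness does no harm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $x,x'$ and $y\in\dom r_2$. Put $\yb=\yb(x)$, $s=\|x'-x\|$ and $t=\|y-\yb\|$. The function
\[
D(z)=F(z,y)-F(z,\yb)
\]
has gradient $\nabla_xf(z,y)-\nabla_xf(z,\yb)$, whose norm is at most $L_{xy}t$. The mean value theorem, \eqref{eq:growth} and completing the square give, in turn,
\begin{equation}\label{eq:chain}
D(x')\;\ge\;D(x)-L_{xy}st\;\ge\;\frac{\mu}{2}t^2-L_{xy}st\;\ge\;-\frac{L_{xy}^2}{2\mu}s^2 .
\end{equation}
The infimum of $D(x')$ over $y$ is $\fb(x')-F(x',\yb)\le0$, which proves \eqref{eq:gap}. Thus $\fb(x')=f(x',\yb)+r_2(\yb)+O(\|x'-x\|^2)$ with $\yb$ fixed, so $\fb$ is differentiable at $x$ with gradient $\nabla_xf(x,\yb)$.
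\end{proof}

\section{Proof of Corollary~\ref{cor:lip}}
\begin{proof}
Keep the notation of Appendix~\ref{app:main}. We have $D(x')-D(x)=E(y)-E(\yb)$ for $E=f(x',\cdot)-f(x,\cdot)$, and $\|\nabla E\|\le L_{yx}s$. Hence \eqref{eq:chain} also holds with $L_{yx}$ in place of $L_{xy}$. Take $y=\yb(x')$. Then \eqref{eq:growth} for $F(x',\cdot)$ gives
\[
-\tfrac{\mu}{2}t^2\ge D(x')\ge\tfrac{\mu}{2}t^2-L_{yx}st,
\]
so $t\le(L_{yx}/\mu)s$. By Theorem~\ref{thm:main} and A1, $\|\nabla\fb(x')-\nabla\fb(x)\|\le L_{xx}s+L_{xy}t\le\overline Ls$.
\end{proof}

\section{Proof of Theorem~\ref{thm:inexact}}
\begin{proof}
Put $d_k=\|x_{k+1}-x_k\|$. By \eqref{eq:iter}, $x_{k+1}$ minimizes the $L$-strongly convex function
\[
m(z)=\fb(x_k)+\langle\nabla\fb(x_k)+e_k,z-x_k\rangle+\tfrac L2\|z-x_k\|^2+r_1(z).
\]
Using \eqref{eq:upper} and $\|e_k\|\le Cd_k$ for the first inequality, and \eqref{eq:growth} for the second,
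\[
\Fb(x_{k+1})-Cd_k^2\le m(x_{k+1})\le m(x_k)-\tfrac L2d_k^2=\Fb(x_k)-\tfrac L2d_k^2 .
\]
Summation yields $(L/2-C)\sum_{k<n}d_k^2\le\Fb(x_0)-\inf\Fb$, and the sum is at least $n\min_{k<n}d_k^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ls}}
\begin{proof}
Let $H(z)=A(z)^TA(z)$, and let $\mu>0$ be the least eigenvalue of $H(x)$. Then $F(x,\cdot)$ is $\mu$-strongly convex and has a minimizer $\yb=\yb(x)$. With $c(z)=A(z)^T(A(z)\yb-b)$ and the notation of Appendix~\ref{app:main},
\[
D(z)=\langle c(z),y-\yb\rangle+\tfrac12\langle y-\yb,H(z)(y-\yb)\rangle+r_2(y)-r_2(\yb).
\]
Both $c$ and $H$ are differentiable at $x$ and independent of $y$. So there is a $K$ such that $\|c(x')-c(x)\|\le Ks$ and, in operator norm, $\|H(x')-H(x)\|\le\mu/2$ whenever $s$ is small enough. For these $x'$ and all $y\in\dom r_2$,
\[
D(x')\ge D(x)-Kst-\tfrac{\mu}{4}t^2\ge\tfrac{\mu}{4}t^2-Kst\ge-K^2s^2/\mu .
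\]
Taking the infimum over $y$ gives $\fb(x')=\frac12\|A(x')\yb-b\|^2+r_2(\yb)+O(s^2)$. Differentiating at $x'=x$ gives the formula.
\end{proof}

\end{document}
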